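# Synchronization of Diverse Agents: An Exact Solvability Condition and the Optimal Number of Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output synchronization of heterogeneous discrete-time agents on a known directed graph with a spanning tree. The agents have $m$ inputs and outputs, share simple unit-circle poles with nonsingular residues, and have arbitrary finite-gain nonlinear stable parts. Mao, Wang, Chen and Qiu proved that one controller per strongly connected component suffices if the agent diversity and the essential phase of the Laplacian sum to less than $\pi/2$, and asked whether this is necessary. For any prescribed grouping of the agents, we give a necessary and sufficient condition for stable linear time-invariant (LTI) synchronizing controllers to exist whatever the stable parts are. It implies that the essential phase can be deleted from their condition. For component-wise controllers, nonreal modes require only the nonsingularity of one matrix each. The earlier bound is shown to be sharp for low gain controllers of fixed shape. We then let the designer choose the grouping. If $r\in\{0,1,2\}$ of the common poles are real and one root is left in open loop, then $2^{mr}$ controllers always suffice, regardless of the diversity, the graph and the number of agents. Some networks need this many, even if unstable LTI controllers of any order are allowed.

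**Index Terms.** Synchronization, heterogeneous agents, diversity, simultaneous stabilization, low gain control.

## I. Introduction

A network synchronizes when the outputs of its agents approach one trajectory through local interaction. For identical integrators this is possible exactly when the graph has a spanning tree [2], [3], and identical higher-order agents are naturally given identical controllers [4]. Heterogeneous agents are commonly given individually designed controllers [5], [6], or are required to synchronize only approximately [7]. When exact synchronization of a large heterogeneous network is wanted, it is natural to ask which agents can share a controller and how many different controllers are needed.

Wang, Chen and Qiu [8] used matrix phases to obtain a sufficient condition for a uniform controller in continuous time. Mao, Wang, Chen and Qiu [1] treated discrete-time agents with nonlinear stable parts. Their main result, [1, Theorem 1], states that one controller per strongly connected component suffices if

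$$\operatorname{div}(\mathcal N_{\zeta j})+\phi_{\rm ess}(L_{jj})<\frac{\pi}{2}\tag{1}$$

for every persistent mode $\zeta$ and every component $j$. The first term is the diversity of the residue matrices in the component. The second is the essential phase [9] of the corresponding block of the Laplacian. They asked whether (1) is necessary in some sense, and proposed to cluster the agents when it fails. Wu, Ding and Qiu [10] developed search algorithms that minimize the number of clusters under a diversity constraint. These works give neither an exact solvability condition nor a bound on the number of controllers that is independent of the network.

We obtain both for the agent model of [1], in which the graph is known and the common modes have nonsingular $m\times m$ residues.

1. Theorem 1 characterizes, for any grouping of the agents, when stable LTI controllers exist for all choices of the stable parts. It follows that (1) can be replaced by $\operatorname{div}(\mathcal N_{\zeta j})<\pi/2$ on every graph with a spanning tree (Corollary 1). At a nonreal mode, even this can be replaced by the nonsingularity of a single matrix (Corollary 2).
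2. Proposition 1 gives a sense in which (1) is necessary. For the controllers $\epsilon K(z)$ of [1], with $K$ fixed and $\epsilon$ small, the constant $\pi/2$ cannot be increased.
3. Theorem 2 needs no diversity assumption. If $r$ of the modes are real and a root may be left in open loop, the worst-case number of distinct nonzero LTI controllers is exactly $2^{mr}$.

The proofs build on several known ideas. The reduction to the disagreement subspace and the interpolation at the modes follow [1], [8]. Low gain design at marginal modes goes back to Davison [11], and simultaneous stabilization of a class of plants with poles at the origin was studied in [12]. The obstruction at real modes is of the parity interlacing type [13], [14]. Viewing robust design as the avoidance of forbidden values is familiar from gain margin optimization [15], and filters with geometrically spaced corner frequencies are used to approximate fractional-order systems [16]. The upper bound in Theorem 2 uses a block form of the diagonal stabilization argument of Fisher and Fuller [17] and Ballantine [18]. Finite inventories of static gains appear in the unmixing problem of adaptive control [19]. Our lower bound concerns dynamic controllers of any order.

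Section II collects preliminaries and Section III states the problem. Section IV introduces admissible paths and relates them to diversity. Section V presents the synthesis results, Section VI gives examples, and Section VII concludes. The two theorems are proved in the Appendices.

We write $A'$ and $A^*$ for the transpose and conjugate transpose, $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values, and $\|A\|=\sigma_1(A)$. A matrix is strictly accretive if $A+A^*>0$. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. The all-ones vector is $\mathbf 1$ and the imaginary unit is $\mathrm j$. The set $\mathcal{RH}_\infty$ consists of the proper real rational matrices with all poles in $|z|<1$.

## II. Preliminaries

### A. Graph theory

Consider a directed graph on $n\ge2$ nodes, where $a_{ik}\ge0$ is the weight of the edge from $k$ to $i$. Its Laplacian $L$ has off-diagonal entries $-a_{ik}$ and satisfies $L\mathbf 1=0$. A root is a node with a directed path to every other node. We assume that a root exists, that is, the graph has a spanning tree.

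After relabeling, $L$ is block lower triangular. Its diagonal blocks $L_{11},\dots,L_{\mu\mu}$ correspond to the strongly connected components $\mathcal P_1,\dots,\mathcal P_\mu$, and $\mathcal P_1$ is the set of roots. The block $L_{11}$ is a Laplacian with kernel $\operatorname{span}\{\mathbf 1\}$ and a positive left null vector $\nu$. The other diagonal blocks are nonsingular M-matrices: their off-diagonal entries are nonpositive and their eigenvalues have positive real parts.

**Lemma 1** ([20, Ch. 6]). If $M$ is a nonsingular M-matrix, then so is $DM$ for every positive diagonal $D$. Moreover, $VM+M'V>0$ for some positive diagonal $V$.

The matrix $\operatorname{diag}\{\nu\}L_{11}$ has zero row and column sums, so its symmetric part is a positive semidefinite Laplacian. Hence for every $j$ there is a positive diagonal $V_j$ with

$$V_jL_{jj}+L_{jj}'V_j\ge0.\tag{2}$$

### B. Nonlinear systems

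Signals are sequences on $t\ge0$, and $\Gamma_T$ denotes truncation after time $T$. A causal, possibly nonlinear, operator $\boldsymbol\Delta$ has gain at most $\gamma$ if $\|\Gamma_T\boldsymbol\Delta u\|_2\le\gamma\|\Gamma_Tu\|_2$ for all $u$ and $T$. It is stable if this holds for some finite $\gamma$.

## III. Problem Formulation

Let $\mathcal Z$ be a finite nonempty subset of the unit circle that is closed under conjugation. Its elements are the persistent modes. Put

$$\mathcal Z_{\mathbb R}=\mathcal Z\cap\{1,-1\},\qquad r=|\mathcal Z_{\mathbb R}|.$$

Agent $i$ is the sum of a stable part $\boldsymbol\Delta_i$ and the LTI system

$$\bar P_i(z)=\sum_{\zeta\in\mathcal Z}\frac{N_{\zeta i}}{z-\zeta},\qquad N_{\bar\zeta i}=\overline{N_{\zeta i}}.$$

All residues $N_{\zeta i}\in\mathbb C^{m\times m}$ are nonsingular. This is the assumption in [1] that each mode is semisimple with multiplicity $m$ in a minimal realization. In modal coordinates, with $x_{\bar\zeta i}=\overline{x_{\zeta i}}$,

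$$x_{\zeta i}(t+1)=\zeta x_{\zeta i}(t)+N_{\zeta i}u_i(t),\qquad y_i=\sum_\zeta x_{\zeta i}+\boldsymbol\Delta_iu_i+d_i,\qquad u_i=v_i+w_i.\tag{3}$$

The signals $w_i,d_i\in\ell_2$ represent transient disturbances and the free response of the stable part.

An *assignment* is a map $\kappa:\{1,\dots,n\}\to\{1,\dots,c\}$. Agent $i$ applies

$$v_i=C_{\kappa(i)}\sum_ka_{ik}(y_k-y_i),\tag{4}$$

where $C_1,\dots,C_c$ are proper real rational controllers, minimally realized. The uniform architecture has $c=1$. The component-wise architecture has $\kappa(i)=j$ for $i\in\mathcal P_j$. The component-cluster architecture of [1] is a refinement of the latter.

The controllers *synchronize* the network if, for all initial states and all $w_i,d_i\in\ell_2$, equations (3)–(4) have a unique solution, and $y_i(t)-y_k(t)\to0$ and $v_i(t)\to0$ for all $i,k$. For stable controllers the second limit follows from the first.

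**Problem 1.** Given the residues, the graph and an assignment, find synchronizing controllers $C_1,\dots,C_c$.

We call Problem 1 *solvable under $\kappa$* if, for every choice of the stable parts, it has a solution in $\mathcal{RH}_\infty$. The theorems of [1] give sufficient conditions for this property, since their hypotheses do not involve the stable parts and their controllers are stable.

Let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and put

$$\tilde Q=Q\otimes I_m,\qquad \tilde L=LQ\otimes I_m,\qquad \mathbf C=\operatorname{diag}\{C_{\kappa(i)}\}.$$

Signals without an agent index are stacked. The disagreement is $e=\tilde Q'y$, and the outputs synchronize exactly when $e(t)\to0$. Since $L=LQQ'$, the protocol (4) reads $v=-\mathbf C\tilde Le$.

## IV. Matrix Diversity and Admissible Paths

### A. Diversity and essential phase

For $0\le\alpha<\pi/2$, let $\mathcal S_\alpha$ be the closed sector of half-angle $\alpha$ about the positive real axis. Following [1], the diversity of a finite set of nonsingular matrices $A_i$ is the infimum of those $\alpha$ for which some nonsingular $K$ places the numerical range of every $A_iK$ in $\mathcal S_\alpha$. It is $\pi/2$ if there is no such $\alpha$. The essential phase $\phi_{\rm ess}(L_{jj})$ is the infimum of those $\alpha$ for which some positive diagonal $D$ places the numerical range of $D^{-1}L_{jj}D$ in $\mathcal S_\alpha$. In (1), $\mathcal N_{\zeta j}=\{N_{\zeta i}:i\in\mathcal P_j\}$.

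By [1, Proposition 1], if the diversity is below $\pi/2$, some $K$ makes every $A_iK$ strictly accretive. If the $A_i$ are real, $\bar K$ does so too, and $K$ can be replaced by the real matrix $(K+\bar K)/2$.

### B. Admissible paths

Fix an assignment. Let $\mathcal X_\zeta$ be the space of tuples $X=(X_1,\dots,X_c)$ of $m\times m$ matrices, which are real if $\zeta$ is real and complex otherwise. For any complex tuple define

$$G_\zeta(X)=\tilde Q'\operatorname{diag}\{N_{\zeta i}X_{\kappa(i)}\}\tilde L.$$

**Definition 1.** An *admissible path* for the mode $\zeta$ is a continuous map $X:[0,1]\to\mathcal X_\zeta$ such that

- $X(0)=0$;
- $I+G_\zeta(X(\tau))$ is nonsingular for every $\tau$;
- every eigenvalue of $G_\zeta(X(1))$ has modulus greater than one.

**Lemma 2.** Let $M_i=N_{\zeta i}X_{\kappa(i)}$ and $M=\operatorname{diag}\{M_i\}(L\otimes I_m)$.

(i) The eigenvalues of $M$, with multiplicity, are those of $G_\zeta(X)$ together with $m$ zeros.

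(ii) If all $M_i$ are nonsingular, then $G_\zeta(X)$ is nonsingular if and only if $\sum_{i\in\mathcal P_1}\nu_iM_i^{-1}$ is nonsingular.

*Proof.* In the basis $[\,\mathbf 1/\sqrt n\;\;Q\,]\otimes I_m$, the matrix $M$ is block triangular with diagonal blocks $0_m$ and $G_\zeta(X)$. This proves (i).

The matrix $M$ is also block triangular with respect to the components, and its diagonal blocks for $j\ge2$ are nonsingular. The kernel of the first block is spanned by the $m$ columns of $\mathbf 1\otimes I_m$. Its left kernel is spanned by the rows of $(\nu'\otimes I_m)\operatorname{diag}\{M_i^{-1}\}_{i\in\mathcal P_1}$. By (i), $G_\zeta(X)$ is nonsingular exactly when the zero eigenvalue of this block is semisimple. This holds exactly when the product of the two kernel matrices is nonsingular, and that product is the stated sum. ∎

**Lemma 3.**

(i) If $K\in\mathcal X_\zeta$ and $G_\zeta(K)$ has no eigenvalue in $(-\infty,0]$, then $\zeta$ has an admissible path.

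(ii) A nonreal mode has an admissible path if and only if $G_\zeta(K)$ is nonsingular for some $K$.

(iii) If $K\in\mathcal X_\zeta$ and every $N_{\zeta i}K_{\kappa(i)}$ is strictly accretive, then $\zeta$ has an admissible path.

*Proof.* (i) Take $X(\tau)=\tau gK$ with $g>0$ large.

(ii) The endpoint of an admissible path supplies such a $K$. Conversely, if $G_\zeta(K)$ is nonsingular, then $e^{\mathrm j\theta}K$ satisfies (i) for all but finitely many $\theta\in[0,2\pi)$.

(iii) Put $M_i=N_{\zeta i}K_{\kappa(i)}$. Each $M_i^{-1}$ is strictly accretive, so $\sum\nu_iM_i^{-1}$ is nonsingular, and hence so is $G_\zeta(K)$. Suppose $-\lambda<0$ is an eigenvalue. By Lemma 2(i), there are a component $j$ and $x\ne0$ with

$$(L_{jj}\otimes I_m)x=-\lambda\operatorname{diag}\{M_i^{-1}\}_{i\in\mathcal P_j}\,x.$$

Multiply by $x^*(V_j\otimes I_m)$. The left side has nonnegative real part by (2), and the right side has negative real part. This contradiction shows that (i) applies. ∎

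The argument for (iii) is the usual passivity argument. It keeps the spectrum off the negative real axis, whereas (1) confines it to the right half plane. The next section shows that the weaker property is enough.

## V. Synchronization Controller Design

### A. Synchronization under a prescribed assignment

The first theorem is proved in Appendix II.

**Theorem 1.** For the agents and graph of Section III and any assignment $\kappa$, the following are equivalent.

(a) Every mode $\zeta\in\mathcal Z$ has an admissible path.

(b) For every $\gamma>0$ there are strictly proper $C_1,\dots,C_c\in\mathcal{RH}_\infty$ that synchronize the network for all stable parts of gain at most $\gamma$.

(c) Problem 1 is solvable under $\kappa$.

The controllers in (b) are constructed as follows. On the path for $\zeta$, choose points $X^0_\zeta=0,X^1_\zeta,\dots,X^p_\zeta$, the last being the endpoint, so closely spaced that

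$$\det\!\Big(I+G_\zeta\big(X_\zeta^{k-1}+\theta(X_\zeta^k-X_\zeta^{k-1})\big)\Big)\ne0\quad\text{for }\theta\in\mathbb C,\ |\theta|\le1,\ 1\le k\le p.\tag{5}$$

This is possible because the path is uniformly continuous and $(I+G_\zeta)^{-1}$ is bounded on it. Use the same $p$ for all modes and conjugate points for conjugate modes. Define

$$K_\zeta^\epsilon(s)=\sum_{k=1}^p\frac{\epsilon^ks}{s+\epsilon^k}\,(X_\zeta^k-X_\zeta^{k-1})+\epsilon^{p+1}X_\zeta^p,\tag{6}$$

$$s_\zeta(z)=1-\zeta z^{-1},\qquad b_\zeta(z)=\zeta^2z^{-1}\prod_{\xi\in\mathcal Z\setminus\{\zeta\}}\frac{s_\xi(z)}{s_\xi(\zeta)}.$$

Then, for all sufficiently small $\epsilon>0$, statement (b) holds with

$$\big(C_1(z),\dots,C_c(z)\big)=\sum_{\zeta\in\mathcal Z}b_\zeta(z)\,K_\zeta^\epsilon\big(s_\zeta(z)\big).\tag{7}$$

These controllers have gain $O(\epsilon)$. As $z$ approaches a mode, they move the loop gain along the path, one short step on each frequency scale $\epsilon^k$.

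**Corollary 1.** Problem 1 is solvable under $\kappa$ if

$$\operatorname{div}\{N_{\zeta i}:\kappa(i)=k\}<\frac\pi2$$

for every mode $\zeta$ and every nonempty group $k$.

*Proof.* Choose an aligning matrix for each mode and group as in Section IV-A, real for real modes. Apply Lemma 3(iii) and Theorem 1. ∎

Thus the essential phase can be deleted from Theorems 1, 2 and 3 of [1]. For component-wise controllers we can say more. Let

$$R_\zeta=\sum_{i\in\mathcal P_1}\nu_iN_{\zeta i}^{-1}.$$

**Corollary 2.** Problem 1 is solvable under the component-wise assignment if and only if $R_\zeta$ is nonsingular for every nonreal mode and every real mode has an admissible path. For a real mode $\zeta$:

(i) a path exists if $\operatorname{div}(\mathcal N_{\zeta j})<\pi/2$ for all $j$;

(ii) when $m=1$, a path exists if and only if $R_\zeta\ne0$ and none of the matrices $\operatorname{diag}\{N_{\zeta i}\}_{i\in\mathcal P_j}L_{jj}$ has both a positive and a negative real eigenvalue.

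*Proof.* The polynomial $\det G_\zeta$ is nonzero somewhere if and only if it is nonzero at a tuple of nonsingular matrices. At such a tuple, the sum in Lemma 2(ii) is $X_1^{-1}R_\zeta$. Hence $\det G_\zeta\not\equiv0$ exactly when $R_\zeta$ is nonsingular. The first assertion and (i) now follow from Lemma 3 and Theorem 1.

For (ii), an admissible path forces $R_\zeta\ne0$, so assume this. The eigenvalues of $G_\zeta(X)$ are then the products $\lambda X_j$, where $\lambda$ runs over the nonzero eigenvalues of the $j$th matrix in (ii). If the real ones have a common sign in each component, a choice of $K_j=\pm1$ satisfies Lemma 3(i). If both signs occur in component $j$, then $\lambda X_j(1)<-1$ for some real $\lambda$ on any admissible path. So $1+\lambda X_j(\tau)$ vanishes for some $\tau$, a contradiction. ∎

**Remark 1.** The argument for nonreal modes uses only that the roots share a controller. In particular, when $r=0$, Problem 1 is solvable with a single uniform controller if and only if every $R_\zeta$ is nonsingular. No condition is placed on the other agents.

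**Remark 2.** Necessity in Theorem 1 refers to stable controllers and arbitrary stable parts. When $\mathcal Z=\{1\}$ or $r=0$, the stable parts used in the proof are zero, so (a) is necessary even for the agents $\bar P_i$ alone.

### B. Low gain controllers of fixed shape

The design in [1] fixes $K(z)$ and uses $\epsilon K(z)$ for all small $\epsilon$. The next result shows that (1) is sharp for this scheme, so that Corollary 1 needs a different kind of controller.

**Proposition 1.** Let $\alpha,\beta\in(0,\pi/2)$ with $\alpha+\beta>\pi/2$. There is a strongly connected network with $m=1$, $\mathcal Z=\{\mathrm j,-\mathrm j\}$, zero stable parts, diversity at most $\alpha$ at both modes, and $\phi_{\rm ess}(L)\le\beta$, with the following property. For every $K\in\mathcal{RH}_\infty$, the uniform controller $\epsilon K$ fails to synchronize the network for all sufficiently small $\epsilon>0$.

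*Proof.* Choose $n_0\ge3$ with $g=\tan\beta\,\tan(\pi/n_0)\le1$, and let $\Pi$ be the cyclic shift of order $n_0$. The Laplacian

$$L_0=I-\tfrac{1+g}2\Pi-\tfrac{1-g}2\Pi'$$

is normal, with eigenvalues $1-\cos(2\pi k/n_0)-\mathrm jg\sin(2\pi k/n_0)$. The extreme arguments of its nonzero eigenvalues are $\pm\beta$. Join two copies of this graph by an undirected edge of weight $\delta>0$. The numerical range of the resulting $L$ lies in $\mathcal S_\beta$. At $\zeta=\mathrm j$, give the first copy the residue $e^{\mathrm j\alpha}$ and the second the residue $e^{-\mathrm j\alpha}$. The diversity is at most $\alpha$.

For $\delta=0$, the matrix $\operatorname{diag}\{N_{\zeta i}\}L$ has conjugate pairs of nonzero eigenvalues with arguments $\pm(\alpha+\beta)$ and $\pm(\alpha-\beta)$. The origin is interior to their convex hull. Fix $\delta>0$ so small that this remains true.

If $K(\zeta)=0$, synchronization fails by Lemma 5(i) in Appendix I. Otherwise $\zeta^{-1}G_\zeta(K(\zeta))$ has an eigenvalue $-s_0$ with $\operatorname{Re}s_0>0$. Put $z=\zeta(1+\epsilon s)$. Uniformly for $s$ near $s_0$,

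$$\det\big(I+\epsilon K(z)\tilde Q'\operatorname{diag}\{\bar P_i(z)\}\tilde L\big)\longrightarrow\det\big(I+(\zeta s)^{-1}G_\zeta(K(\zeta))\big)$$

as $\epsilon\to0$. The limit has an isolated zero at $s_0$. By Hurwitz's theorem, for all small $\epsilon$ the left side has a zero with $\operatorname{Re}s>0$, and hence with $|z|>1$. Lemma 5(ii) shows that synchronization fails. ∎

### C. Synchronization with the fewest controllers

We now let the designer choose the assignment. The proof of the following theorem is in Appendix III.

**Theorem 2.** Fix $m$ and $\mathcal Z$, and recall that $r=|\mathcal Z\cap\{1,-1\}|$.

(i) Take any nonsingular residues, any graph with a spanning tree and any $\gamma>0$. Leave one root in open loop, that is, give it the zero controller. The other agents can be assigned at most $2^{mr}$ distinct strictly proper controllers in $\mathcal{RH}_\infty$ so that the network synchronizes for all stable parts of gain at most $\gamma$.

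(ii) There is a network of such agents, with LTI stable parts and a star graph, that cannot be synchronized with fewer than $2^{mr}$ distinct nonzero controllers. This holds for every assignment and for all proper real rational controllers, stable or not.

The worst-case number of nonzero controllers is therefore $1$ if no mode is real, $2^m$ for consensus, and $4^m$ if both $1$ and $-1$ are modes.

The grouping in (i) needs no search and does not depend on the graph. One picks a generic real matrix $T$ and groups the agents by the signs of the leading principal minors of $N_{\zeta i}T$, $\zeta\in\mathcal Z_{\mathbb R}$. The controller parameters do depend on the graph and on $\gamma$.

## VI. Examples

**Example 1.** Let $m=1$ and $\mathcal Z=\{1\}$, and take four agents with residues $1,1,1,-1$. Their diversity is $\pi/2$, so (1) fails on every strongly connected graph. On the directed cycle with unit weights, $\nu=\mathbf 1$, $R_1=2$, and

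$$\det(I+G_1(X))=(1+X)^3(1-X)+X^4=1+2X-2X^3.$$

The eigenvalues of $G_1(1)$ are therefore the roots of $\lambda^3-2\lambda^2+2$. The local minimum value of this cubic is $22/27>0$. So one root is negative, and the other two are nonreal with positive real part. No uniform static gain synchronizes the agents $\bar P_i$. By Corollary 2(ii), a uniform controller of the form (7) does, and it can be chosen to tolerate stable parts of any prescribed gain.

**Example 2.** Place the same agents on the undirected cycle with unit weights, whose essential phase is zero. The eigenvalues of $G_1(1)$ are now $2$ and $1\pm\sqrt5$. By Corollary 2(ii) and Remark 2, no stable uniform controller synchronizes the agents $\bar P_i$. Making the graph symmetric has destroyed solvability. By Corollary 1, two controllers restore it.

**Example 3.** Join the agents $\bar P$ and $-\bar P$ by an undirected edge. Then $R_\zeta=0$ at every mode, so the uniform assignment fails. The strict inequality in Corollary 1 therefore cannot be relaxed. For $r=0$, the example also shows why Theorem 2(i) treats one root separately.

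## VII. Conclusion

For agents with common simple unit-circle poles and nonsingular residues on a known graph, we have characterized when a prescribed sharing of stable LTI controllers achieves synchronization for arbitrary stable parts. The trade-off (1) is sharp for low gain controllers of fixed shape, but is not needed for solvability. With a free assignment, the worst-case number of distinct nonzero LTI controllers is exactly $2^{mr}$.

These are existence results. The controllers (7) may have high order and slow transients, and we give no efficient general test for admissible paths at real modes when $m>1$. How diversity and essential phase limit the controller order and the convergence rate remains to be determined.

## Appendix I. Useful Lemmas

**Lemma 4.** Let $K_\zeta^\epsilon$ be given by (5)–(6). There is a constant $c_0$ such that, for all sufficiently small $\epsilon>0$,

$$\big\|\big(I+G_\zeta(K_\zeta^\epsilon(s)/s)\big)^{-1}\big\|\le c_0\qquad\text{whenever }\operatorname{Re}s\ge0,\ s\ne0.$$

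*Proof.* Drop the index $\zeta$ and put $\theta_l=\epsilon^l/(s+\epsilon^l)$. Then

$$\frac{K^\epsilon(s)}{s}=\sum_{l=1}^p\theta_l(X^l-X^{l-1})+\frac{\epsilon^{p+1}}sX^p.$$

For $\operatorname{Re}s\ge0$ we have $|\theta_l|\le\min\{1,\epsilon^l/|s|\}$ and $|1-\theta_l|\le|s|/\epsilon^l$. All $O(\cdot)$ terms below are uniform in $s$.

Suppose first that $|s|\ge\epsilon^{p+1/2}$, and let $k\in\{1,\dots,p\}$ be the least index with $|s|\ge\epsilon^{k+1/2}$. Then $|1-\theta_l|\le\sqrt\epsilon$ for $l<k$, $|\theta_l|\le\sqrt\epsilon$ for $l>k$, and $\epsilon^{p+1}/|s|\le\sqrt\epsilon$. Hence

$$K^\epsilon(s)/s=X^{k-1}+\theta_k(X^k-X^{k-1})+O(\sqrt\epsilon).$$

By (5) and compactness, $(I+G)^{-1}$ is bounded on the set of all possible leading terms.

Suppose next that $|s|<\epsilon^{p+1/2}$. Then $|1-\theta_l|\le\sqrt\epsilon$ for all $l$, so

$$K^\epsilon(s)/s=gX^p+O(\sqrt\epsilon),\qquad g=1+\epsilon^{p+1}/s,\quad|g|\ge1.$$

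The eigenvalues of $G(X^p)$ have modulus greater than one. So $(I+gG(X^p))^{-1}$ is continuous on $|g|\ge1$ and tends to zero as $|g|\to\infty$. It is therefore bounded.

Since $G$ is linear, in both cases the matrix in the lemma is within $O(\sqrt\epsilon)$ of a matrix whose inverse is bounded independently of $s$ and $\epsilon$. The claim follows. ∎

**Lemma 5.** Let the agents be $P_i(z)=\bar P_i(z)+F_iz^{-1}$ with real $F_i$, and let $C=(C_1,\dots,C_c)$ be stable. Suppose that $e(t)\to0$ along every unforced solution, the initial states of the delays included. Then

(i) $G_\zeta(C(\zeta))$ is nonsingular for every $\zeta\in\mathcal Z$;

(ii) $I+\tilde Q'\operatorname{diag}\{P_i(z)\}\mathbf C(z)\tilde L$ is nonsingular for $|z|>1$.

*Proof.* The system is real and linear, so the hypothesis extends to complex solutions.

(i) Suppose $G_\zeta(C(\zeta))\hat e=0$ with $\hat e\ne0$, and put $\hat v=-\mathbf C(\zeta)\tilde L\hat e$. Then $\tilde Q'\operatorname{diag}\{N_{\zeta i}\}\hat v=0$, so $\eta=N_{\zeta i}\hat v_i$ is independent of $i$. Under the input $\zeta^t\hat v_i$,

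$$x_{\zeta i}(t)=t\zeta^{t-1}\eta+\zeta^tx_{\zeta i}(0).$$

The other states of the agent can be initialized to be proportional to $\zeta^t$. Since $x_{\zeta i}(0)$ is free, we can arrange

$$y(t)=t\zeta^{t-1}(\mathbf 1\otimes\eta)+\zeta^t\tilde Q\hat e.$$

Then $e(t)=\zeta^t\hat e$, and suitably initialized controllers return $v(t)=\zeta^t\hat v$. This solution contradicts the hypothesis.

(ii) Suppose that $\hat e\ne0$ is in the kernel at a point $z$. Put $\hat v=-\mathbf C(z)\tilde L\hat e$ and $\hat y=\operatorname{diag}\{P_i(z)\}\hat v$, so that $\tilde Q'\hat y=\hat e$. Since $z$ is not a pole of any agent or controller, $v(t)=z^t\hat v$ and $y(t)=z^t\hat y$ form a solution for suitable initial states. Its disagreement $z^t\hat e$ does not tend to zero. ∎

The next lemma adapts the argument of [17], [18].

**Lemma 6.** Let $L^\circ$ be a nonsingular M-matrix of order $n_0$, and let $B_1,\dots,B_{n_0}\in\mathbb R^{m\times m}$ have positive leading principal minors. There is a positive diagonal $D$ such that all eigenvalues of $\operatorname{diag}\{B_iD\}(L^\circ\otimes I_m)$ have positive real parts.

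*Proof.* Order the coordinates by channel instead of by agent. The matrix becomes $W(D\otimes I)$, where $W=\mathcal B(I_m\otimes L^\circ)$ and the $(a,b)$ block of $\mathcal B$ is $\operatorname{diag}_i\{(B_i)_{ab}\}$.

Let $W_k$ consist of the leading $k\times k$ blocks of $W$. It is nonsingular. The Schur complement of $W_{k-1}$ in $W_k$ is

$$\Sigma_k=\operatorname{diag}_i\{\beta_{ik}/\beta_{i,k-1}\}\,L^\circ,$$

where $\beta_{ik}$ is the $k$th leading principal minor of $B_i$, $\beta_{i0}=1$, and $\Sigma_1=W_1$. By Lemma 1, the spectrum of $\Sigma_k$ lies in the open right half plane.

We choose $D_k=\operatorname{diag}\{\delta_1,\dots,\delta_k\}$ inductively so that the same is true of $A_k=W_k(D_k\otimes I)$. Take $\delta_1=1$. As $\delta_k\downarrow0$, $(k-1)n_0$ eigenvalues of $A_k$ tend to those of $A_{k-1}$. Dividing the last block column by $\delta_k$ also gives

$$\delta_k^{-n_0}\det(\delta_k\lambda I-A_k)\longrightarrow\det(-A_{k-1})\det(\lambda I-\Sigma_k),$$

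locally uniformly in $\lambda$. So the other $n_0$ eigenvalues, divided by $\delta_k$, tend to those of $\Sigma_k$. Any sufficiently small $\delta_k>0$ completes the step. ∎

The last lemma shows that, at a suitable scale, a determinant detects the product of the first $k$ signs of a diagonal factor.

**Lemma 7.** Given positive integers $m$ and $q$, there are $\rho\in(0,1)$ and a finite set $\mathcal F$ of pairs $(U,T)$ of nonsingular real $m\times m$ matrices with the following property. Put $D_\rho=\operatorname{diag}\{\rho,\rho^2,\dots,\rho^m\}$. Take any list of at most $q$ pairs $(Y,k)$ with $Y\in\mathbb R^{m\times m}$, $1\le k\le m$, and

$$\rho^{-k-1/3}<\sigma_k(Y)<\rho^{-k-2/3}.\tag{8}$$

Then there are $(U,T)\in\mathcal F$ and signs $\vartheta(Y,k)=\pm1$ such that

$$\operatorname{sgn}\det(I+U\Lambda D_\rho TY)=\vartheta(Y,k)\operatorname{sgn}(\lambda_1\cdots\lambda_k)$$

for every listed pair and every real $\Lambda=\operatorname{diag}\{\lambda_a\}$ with $1/2\le|\lambda_a|\le1$.

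*Proof.* Write $Y^{(k)}$ for the $k$th compound matrix, whose entries are the $k\times k$ minors of $Y$. It is multiplicative in $Y$, and $\|Y^{(k)}\|=\sigma_1(Y)\cdots\sigma_k(Y)$.

For a real square matrix $\Omega$ of order $\binom mk$, let $g_{k,\Omega}(U,T)$ be the top left entry of $T^{(k)}\Omega U^{(k)}$. If $\Omega\ne0$, this is a nonzero polynomial in $(U,T)$, because permutation matrices bring any entry of $\Omega$ to that position up to sign. Hence, for any list of at most $q$ pairs $(k,\Omega)$ with $\|\Omega\|=1$, there are nonsingular $U,T$ of norm at most one at which none of these polynomials vanishes.

The same $(U,T)$ works, with a uniform positive lower bound, on a neighborhood of the list. The set of lists is a finite union of products of spheres and is compact. So there are a finite set $\mathcal F$ of such pairs and $\delta\in(0,1)$ such that every list has some $(U,T)\in\mathcal F$ with all $|g_{k,\Omega}(U,T)|\ge\delta$. Choose $\rho$ with $4^m\rho^{1/3}<\delta$.

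Given the pairs $(Y,k)$, choose $(U,T)$ for the matrices $\Omega=Y^{(k)}/\|Y^{(k)}\|$. Fix one pair and put $B=TYU$. Expansion in principal minors gives

$$\det(I+U\Lambda D_\rho TY)=\det(I+\Lambda D_\rho B)=\sum_{J\subset\{1,\dots,m\}}\Big(\prod_{a\in J}\lambda_a\rho^a\Big)\det B_{JJ}.\tag{9}$$

Let $\psi_l=\prod_{a\le l}\rho^a\sigma_a(Y)$, with $\psi_0=1$. The term with $J=\{1,\dots,k\}$ has modulus at least $2^{-m}\delta\psi_k$. Every other term with $|J|=k$ has modulus at most $\rho\psi_k$. A term with $|J|=l\ne k$ has modulus at most $\psi_l$.

By (8), $\rho^a\sigma_a(Y)\ge\rho^{-1/3}$ for $a\le k$, and $\rho^a\sigma_a(Y)\le\rho^{1/3}$ for $a>k$. Thus $\psi_l\le\rho^{1/3}\psi_k$ for $l\ne k$. The terms with $J\ne\{1,\dots,k\}$ therefore have total modulus at most $2^m\rho^{1/3}\psi_k<2^{-m}\delta\psi_k$. So (9) has the sign of the term with $J=\{1,\dots,k\}$. Take $\vartheta(Y,k)$ to be the sign of the $k$th leading principal minor of $B$. ∎

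## Appendix II. Proof of Theorem 1

Statement (b) clearly implies (c).

### A. Statement (a) implies (b)

The controllers (7) are real by the choice of conjugate points. They are strictly proper because $b_\zeta(\infty)=0$. Their poles lie among $0$ and the points $\zeta/(1+\epsilon^k)$, so they are stable.

For $|z|\ge1$ we have $\operatorname{Re}s_\zeta(z)\ge0$, and for $\operatorname{Re}s\ge0$ we have $|s/(s+\epsilon^k)|\le1$. Therefore

$$\sup_{|z|\ge1}\|K_\zeta^\epsilon(s_\zeta(z))\|=O(\epsilon),\qquad\|\mathbf C\|_\infty=O(\epsilon).\tag{10}$$

Let $\bar{\mathbf P}=\operatorname{diag}\{\bar P_i\}$, $H=\tilde Q'\bar{\mathbf P}\mathbf C\tilde L$ and $S=(I+H)^{-1}$. We first show that $S$ is stable, with a norm bound independent of $\epsilon$.

We have $b_\zeta(\zeta)=\zeta$, and $b_\zeta$ vanishes at the other modes. Hence $\bar P_ib_\zeta-N_{\zeta i}/s_\zeta$ is proper and has no pole in $|z|\ge1$. It is bounded there and does not depend on $\epsilon$. By (10),

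$$H(z)=\sum_{\zeta\in\mathcal Z}G_\zeta\!\left(\frac{K_\zeta^\epsilon(s_\zeta(z))}{s_\zeta(z)}\right)+O(\epsilon)\tag{11}$$

uniformly for $|z|\ge1$, $z\notin\mathcal Z$.

Given $z$, choose a mode that minimizes $|s_\zeta(z)|=|\bar\zeta-z^{-1}|$. For every other mode $\xi$, the number $|s_\xi(z)|$ is at least half the least distance between two modes. The corresponding terms of (11) are $O(\epsilon)$ by (10). Lemma 4 applied to the remaining term gives $\|S(z)\|\le2c_0$ for all small $\epsilon$, where $c_0$ is the largest of the constants for the modes. Since $S$ is rational, it follows that $S\in\mathcal{RH}_\infty$ and $\|S\|_\infty\le2c_0$.

As $z\to\zeta$, (11) gives $s_\zeta(z)H(z)\to\epsilon^{p+1}G_\zeta(X_\zeta^p)$, which is nonsingular. Consequently

$$S(\zeta)=0,\qquad\zeta\in\mathcal Z.\tag{12}$$

Now include stable parts $\boldsymbol\Delta=\operatorname{diag}\{\boldsymbol\Delta_i\}$ of gain at most $\gamma$. The controllers are strictly proper, so the loop has a unique solution. Let $v^0\in\ell_2$ be their free response, and let $y^0$ be the free response of $\bar{\mathbf P}$. From (3)–(4),

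$$u=-\mathbf C\tilde Le+v^0+w,\qquad e=S\tilde Q'\boldsymbol\Delta u+e^0,$$

where

$$e^0=S\tilde Q'\big(\bar{\mathbf P}(v^0+w)+y^0+d\big).$$

Both $\bar{\mathbf P}$ and the $z$-transform of $y^0$ have only simple poles in $\mathcal Z$. These are canceled by (12), so $e^0\in\ell_2$. For every $T$,

$$\|\Gamma_Te\|_2\le2c_0\gamma\big(\|\mathbf C\|_\infty\|\tilde L\|\,\|\Gamma_Te\|_2+\|v^0+w\|_2\big)+\|e^0\|_2.$$

By (10), $2c_0\gamma\|\mathbf C\|_\infty\|\tilde L\|<1$ for all small $\epsilon$. Then $e\in\ell_2$, and hence $v\in\ell_2$. Both tend to zero, which proves (b).

### B. Statement (c) implies (a)

For real $a$ define

$$F_i(a)=\begin{cases}-a\displaystyle\sum_{\xi\in\mathcal Z\setminus\{\zeta\}}\frac{N_{\xi i}}{a-\xi},&\text{if }|a|>1\text{ and }\zeta=\operatorname{sgn}a\in\mathcal Z,\\[3mm]0,&\text{otherwise.}\end{cases}$$

This matrix is real. It is bounded in $a$, because the modes $\xi\ne\zeta$ have positive distance from the ray $\{a:\zeta a\ge1\}$.

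Define $(\boldsymbol\Delta_iu)(0)=0$ and $(\boldsymbol\Delta_iu)(t)=F_i(a)u(t-1)$ for $t\ge1$, where $a$ is the first entry of $u(0)$. This operator is causal and stable. By (c), some stable $C=(C_1,\dots,C_c)$ synchronizes the network with these stable parts.

We claim that, for every fixed $a$, the same $C$ satisfies the hypothesis of Lemma 5 with $F_i=F_i(a)$. Take an unforced real solution of that LTI network, and modify its data as follows.

- Choose $w_i$, supported at $t=0$, so that the first entry of $v_i(0)+w_i(0)$ equals $a$.
- Subtract $\zeta^{-1}N_{\zeta i}w_i(0)$ from each $x_{\zeta i}(0)$, so that $x_{\zeta i}(t)$ is unchanged for $t\ge1$.
- Choose $d_i$, supported at $t=0,1$, to restore the values $y_i(0)$ and $y_i(1)$.

The original signals $y$ and $v$ then solve the nonlinear network. Hence $e(t)\to0$, which proves the claim.

By Lemma 5(i), every $G_\zeta(C(\zeta))$ is nonsingular. By Lemma 3(ii), the nonreal modes have admissible paths.

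Let $\zeta$ be a real mode and $\zeta a>1$. By construction, $\bar P_i(a)+F_i(a)/a=N_{\zeta i}/(a-\zeta)$. Lemma 5(ii) at $z=a$ gives

$$\det\left(I+G_\zeta\!\left(\frac{C(a)}{a-\zeta}\right)\right)\ne0.$$

The real tuple $C(a)/(a-\zeta)$ is continuous along the ray and tends to zero as $|a|\to\infty$. As $a\to\zeta$, all eigenvalues of its image under $G_\zeta$ tend to infinity in modulus, because $G_\zeta(C(\zeta))$ is nonsingular. Following the ray from infinity to a point close enough to $\zeta$, and reparametrizing, gives an admissible path. ∎

## Appendix III. Proof of Theorem 2

### A. Upper bound

Let agent 1 be the root in open loop. This amounts to deleting the edges that enter node 1, and the remaining graph still has a spanning tree. We apply Theorem 1 to this graph.

The first row of its Laplacian is zero. The submatrix $L^\circ$ on nodes $2,\dots,n$ has nonpositive off-diagonal entries and, after relabeling, is block triangular with nonsingular M-matrices on the diagonal. It is therefore a nonsingular M-matrix. By Lemma 2(i), $G_\zeta(X)$ has the same eigenvalues as

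$$\operatorname{diag}\{N_{\zeta i}X_{\kappa(i)}\}_{i\ge2}\,(L^\circ\otimes I_m).\tag{13}$$

For $\zeta\in\mathcal Z_{\mathbb R}$, each leading principal minor of $N_{\zeta i}T$ is a nonzero polynomial in $T$. Choose a real $T$ at which none of these finitely many polynomials vanishes. There is then a unique signature matrix $E_{\zeta i}$ such that $N_{\zeta i}TE_{\zeta i}$ has positive leading principal minors. Put two agents in the same group if they have the same tuple $(E_{\zeta i})_{\zeta\in\mathcal Z_{\mathbb R}}$. There are at most $2^{mr}$ groups.

For a real mode, apply Lemma 6 to the matrices $B_i=N_{\zeta i}TE_{\zeta i}$, $i\ge2$, to obtain $D_\zeta$. Set $X_{\kappa(i)}=TE_{\zeta i}D_\zeta$, which depends only on the group of $i$. The spectrum of (13) lies in the open right half plane, so Lemma 3(i) gives an admissible path.

For a nonreal mode, (13) is nonsingular at $X=(I,\dots,I)$, so Lemma 3(ii) gives an admissible path. Theorem 1(b) now proves (i).

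### B. Lower bound

We use a star in which each follower has one incoming edge, of weight one, from the leader. A follower with the zero controller does not synchronize from all initial states. This settles the case $r=0$, so assume $r\ge1$.

*The agents.* Let

$$\chi_0(z)=\prod_{\zeta\in\mathcal Z}(z-\zeta),\qquad h(z)=\frac{1-4z^{-2}}{\chi_0(z)}.$$

For each of the $2^{mr}$ tuples $E=(E_\zeta)_{\zeta\in\mathcal Z_{\mathbb R}}$ of signature matrices, choose a diagonal $\Lambda_E(z)$ with diagonal entries in $\{\pm1,\pm z^{-1}\}$ such that $\Lambda_E(\zeta)=E_\zeta$ for $\zeta\in\mathcal Z_{\mathbb R}$. On the segment from $\zeta$ to $2\zeta$, these entries have the signs of $E_\zeta$ and moduli in $[1/2,1]$.

Take $\rho$ and $\mathcal F$ from Lemma 7 with $q=mr2^{mr}$. For each $E$ and each $(U,T)\in\mathcal F$, introduce a follower

$$P_{E,U,T}(z)=h(z)\,U\Lambda_E(z)D_\rho T.$$

It is strictly proper and has simple poles with nonsingular residues at the modes. Its only other pole is at the origin, so it has the form required in Section III. Let the leader be a copy of any follower.

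Suppose that the network is synchronized and that the followers use fewer than $2^{mr}$ controllers.

*Internal stability.* With the leader at rest, a follower $P$ and its controller $C$ form a unity negative feedback loop. Its signals $y_i$ and $v_i$ tend to zero from every initial state of minimal realizations of $P$ and $C$. Here the free response of the stable part is supplied by $d_i$. The closed-loop state is observable from $(y_i,v_i)$, so the loop is internally stable.

Its characteristic polynomial is $z^l\chi_0^m\chi_C\det(I+PC)$, where $l\ge0$ is an integer and $\chi_C$ is the characteristic polynomial of $C$. If two followers $P$ and $\hat P$ share $C$, the ratio of their determinants therefore has no zero or pole in $1\le|z|<\infty$. It tends to one as $|z|\to\infty$. Hence

$$\frac{\det(I+PC)}{\det(I+\hat PC)}(z)>0\qquad\text{for real }z\text{ with }|z|\ge1.\tag{14}$$

*Every controller passes through every scale.* Let $C$ be used by a follower $P$, let $\zeta\in\mathcal Z_{\mathbb R}$, and put $Y=hC$.

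The matrix $\Theta=C(I+PC)^{-1}$ is stable, $C=\Theta(I-P\Theta)^{-1}$, and $P(2\zeta)=0$. Thus $C$ has no pole at $2\zeta$, and $Y(2\zeta)=0$.

Both $(I+PC)^{-1}$ and $(I+PC)^{-1}P$ are stable, and $P$ has a nonsingular residue at $\zeta$. So $(I+PC)^{-1}$ vanishes at $\zeta$. Since $PC=U\Lambda_ED_\rho TY$, it follows that $\sigma_m(Y(z))\to\infty$ as $z\to\zeta$.

For real $z$, the matrix $(I+Y(z)'Y(z))^{-1}$ is rational and bounded, so it extends continuously across the poles of $Y$. Each of its ordered eigenvalues $1/(1+\sigma_k(Y(z))^2)$ therefore varies continuously from $0$ at $\zeta$ to $1$ at $2\zeta$. For every $k$ we can thus choose a point $z_{C,\zeta,k}$ between $\zeta$ and $2\zeta$, not a pole of $C$, at which $Y$ satisfies (8).

*The contradiction.* Over all controllers of followers, all real modes and all $k$, this produces at most $q$ pairs $(Y(z_{C,\zeta,k}),k)$. Let $(U,T)\in\mathcal F$ be given by Lemma 7 for this list.

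Among the $2^{mr}$ followers with this $(U,T)$, two share a controller $C$. Let their tuples be $E\ne\hat E$. Choose $\zeta$ with $E_\zeta\ne\hat E_\zeta$, and let $k$ be the first diagonal position at which these matrices differ. The products of their first $k$ diagonal entries have opposite signs. By Lemma 7, the two determinants in (14) are nonzero and have opposite signs at $z_{C,\zeta,k}$. This contradicts (14) and proves (ii). ∎
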